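\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\ilr}{ilr}

\title{Symmetry and the distribution of calibrated likelihood functions on the Aitchison simplex: rigidity and optimal stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration ties together the distributions that a likelihood function has under competing hypotheses. No\'e et al.\ (2025) showed that a perfectly calibrated likelihood function that is normal on the Aitchison simplex under one of $D$ hypotheses is normal under all of them, with a common covariance that fixes the means. Here, we reach this conclusion without assuming normality, and we extend it to imperfect calibration. For $D\geq3$, an elliptical law under one hypothesis and a centrally symmetric law under a second one are enough. More generally, we find all the calibrated families of centrally symmetric laws, and we show that an irreducible symmetry group forces normality exactly when it preserves no lattice. Our main result is quantitative. If calibration, ellipticity under one hypothesis and symmetry under the others hold up to $\varepsilon$ in total variation, then, at bounded separability, the normal description holds up to $O(\sqrt D\,\varepsilon)$. No density or moment is assumed, and the rate is optimal in both $D$ and $\varepsilon$. As an application, a full-rank linear classifier on three or more elliptical classes can be calibrated only if every class is normal.
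\end{abstract}

\section{Introduction}

The distribution of the weight-of-evidence has been studied since the work of Turing and Good \citep{good1985}. A log-likelihood-ratio (LLR) between two hypotheses is calibrated when it is \emph{idempotent}, that is, equal to its own LLR. A calibrated LLR with law $\N(\mu,\sigma^2)$ under one hypothesis has law $\N(-\mu,\sigma^2)$ under the other, and $\sigma^2=2|\mu|$ \citep{leeuwen2013}.

With $D$ hypotheses, the role of the LLR is played by the isometric-log-ratio transformed likelihood function (ILRL), a vector of $\R^{D-1}$ given by the Aitchison geometry of the simplex \citep{aitchison1982,egozcue2003,egozcue2018}. \citet{noe2025} defined calibration for this vector. Their main theorem states that a calibrated ILRL that is normal under one hypothesis is normal under each of them, and that the shared covariance matrix determines every mean. These families are the Gaussian experiments of \citet{lecam1986}, and the shift of the mean is the one in Le Cam's third lemma.

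That theorem starts from a law that is exactly normal and exactly calibrated. It does not tell whether the normal law is one convenient choice among many, nor what remains true when the assumptions are slightly violated. This paper answers both questions.

Several earlier works bear on the first question. For two hypotheses, \citet{cumani2021} models calibrated LLRs by tied generalized hyperbolic laws, which are skewed in general. Since calibrated laws are exponential tilts of one another, characterizations of the normal exponential family are also relevant. Those of \citet{letac2018}, \citet{piccioni2018} and \citet{barlev2026} use medians or quantiles. They are one-dimensional and put a condition on every member of the family, whereas we have only $D$ members. Within spherical laws, \citet{berk1986} characterizes normality by the sufficiency of least squares, again for a continuum of parameter values. On the line, the laws for which a given tilt acts as a translation are known, through the size biasing of the lognormal law, to be normal up to a periodic factor \citep{pakes1996,arratia2019}. Densities of this form in $\R^n$ are studied by \citet{bobkov2024}. Our exact results use this periodicity. For the second question, we know of no earlier bound of the kind proved here. Our proof borrows the conductance method for Metropolis chains \citep{lovasz1993,andrieu2024}.

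Section~\ref{sec:tilt} writes the idempotence as a tilting relation and recalls the normal case. Section~\ref{sec:exact} replaces normality by symmetry. Section~\ref{sec:stable} contains the main theorem, in which every assumption is approximate, and Section~\ref{sec:app} applies the results to discriminant analysis. The proofs of the theorems are in the appendices. The paper makes the following contributions:
\begin{itemize}
\item We describe all the nondegenerate calibrated ILRLs that are centrally symmetric under each hypothesis (Theorem~\ref{th:sym});
\item For $D\geq 3$, we obtain the whole conclusion of \citet{noe2025} from ellipticity under one hypothesis and central symmetry under another. We also determine which irreducible groups can replace the orthogonal group (Theorem~\ref{th:rigid});
\item We prove that errors of size $\varepsilon$ in the calibration and in the symmetries change this conclusion by $O(\sqrt D\,\varepsilon)$ in total variation (Theorem~\ref{th:main});
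\item We show that this rate cannot be improved (Theorem~\ref{th:sharp}).
\end{itemize}

\section{From the idempotence to exponential tilting}
\label{sec:tilt}

Consider hypotheses $H_1,\dots,H_D$ and put $n=D-1$. A system reports positive likelihoods $w=[w_1,\dots,w_D]^T$, defined up to a common factor, and its ILRL is $l=\ilr(w)\in\R^n$. All we need from the ILR transformation is that each LLR is a linear form in $l$:
\begin{equation}
\log\frac{w_i}{w_1}=u_i^Tl,
\end{equation}
where $u_1=0$ and $u_2,\dots,u_D$ is a basis of $\R^n$. In the Gram-Schmidt coordinates of \citet{egozcue2003}, with $e_1,\dots,e_n$ the canonical basis,
\[
u_i=-\sqrt{\frac{i}{i-1}}\,e_{i-1}-\sum_{j=1}^{i-2}\frac{e_j}{\sqrt{j(j+1)}},\qquad i\geq2.
\]

\subsection{Calibration for likelihood functions}

Let $P_i$ be the law of $l$ under $H_i$. We write $fP$ for the measure with density $f$ with respect to $P$.

\begin{definition}
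The ILRL is calibrated if $P_i=e^{u_i^Tl}P_1$ for all $i$.
\end{definition}

When the laws have densities $f_i$, this says that $\ilr([f_1(l),\dots,f_D(l)]^T)=l$ almost surely, which is the idempotence of \citet{noe2025}. The form above also covers discrete and singular laws.

\subsection{The normal case}

In this paper, a normal law always has a positive definite covariance matrix.

\begin{theorem}[\citealp{noe2025}]
\label{th:noe}
If $l$ is calibrated and $P_1=\N(\mu_1,\Sigma)$, then $P_i=\N(\mu_i,\Sigma)$ for all $i$, with
\begin{align}
\mu_i&=\mu_1+\Sigma u_i,\label{eq:shift}\\
u_i^T\mu_1&=-\tfrac12u_i^T\Sigma u_i.\label{eq:mean}
\end{align}
\end{theorem}

Equation~\ref{eq:shift} comes from completing the square, and Equation~\ref{eq:mean} says that $P_i$ has mass one. The latter is the linear system that these authors solve to express $\mu_1$ in terms of $\Sigma$.

\section{Symmetric calibrated likelihood functions on the simplex}
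\label{sec:exact}

Let $T_b(x)=x+b$ be the translation by $b$ and $R_m(x)=2m-x$ the reflection through the point $m$. The images of a measure $P$ are written $T_bP$ and $R_mP$.

\begin{definition}
A law $P$ is \emph{symmetric} about $m$ if $R_mP=P$. Let $G$ be a subgroup of the orthogonal group $O(n)$ that contains $-I$. A law is \emph{$G$-symmetric} with center $m$ if it is the law of $m+AX$, where $A$ is an invertible matrix, $X$ is not almost surely zero, and $gX$ has the law of $X$ for all $g\in G$. It is \emph{elliptical} if this holds with $G=O(n)$.
\end{definition}

Normal laws, Student laws and uniform laws on ellipsoids are elliptical. The law of the radius $|X|$ is free, so this is a nonparametric class.

\subsection{The distribution of symmetric calibrated ILRLs}

We start with central symmetry alone.

\begin{theorem}
\label{th:sym}
Let $l$ be calibrated, with $P_1$ not carried by a hyperplane. Each $P_i$ is symmetric about a point $\mu_i$ if and only if there are a symmetric positive definite matrix $\Sigma$ satisfying Equation~\ref{eq:shift} and a Radon measure $\omega$, invariant under $R_{\mu_1},\dots,R_{\mu_D}$, such that
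\begin{equation}
\label{eq:theta}
P_i(dl)\propto\exp\left(-\tfrac12(l-\mu_i)^T\Sigma^{-1}(l-\mu_i)\right)\omega(dl)\qquad\text{for all }i.
\end{equation}
If, in addition, the $P_i$ are translates of one another, then Equation~\ref{eq:mean} holds too.

Conversely, take any symmetric positive definite $\Sigma$ and any nonzero even Radon measure $\omega_0$ with periods $2\Sigma u_2,\dots,2\Sigma u_D$. There is exactly one $\mu_1$ for which Equations~\ref{eq:shift} and~\ref{eq:theta}, with $\omega=T_{\mu_1}\omega_0$, define a calibrated ILRL.
\end{theorem}

Symmetry therefore produces the Gaussian kernel and its shared matrix $\Sigma$ on its own. The only remaining freedom is a periodic measure, and the normal case corresponds to the Lebesgue measure. In general, $\Sigma$ is not the covariance matrix. Appendix~\ref{app:exact} contains the proof.

\paragraph{Example:} Take $D=2$ and $d>0$. Let $\log(w_2/w_1)$ take the value $(2k+1)d$, $k\in\mathbb Z$, with a probability proportional to $e^{-dk^2}$ under $H_2$ and to $e^{-d(k+1)^2}$ under $H_1$. This LLR is calibrated, and its laws are symmetric about $d$ and $-d$. They are discrete Gaussian laws \citep[see][]{agostini2019}.

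\paragraph{The matrix $\Sigma$ and the divergences.}
In Theorem~\ref{th:sym}, the Kullback-Leibler divergences are $d_{i,j}=D_{KL}(P_i\Vert P_j)=(u_i-u_j)^T\mu_i$. Put $\bar d_{i,j}=(d_{i,j}+d_{j,i})/2$. Equation~\ref{eq:shift} gives
\begin{equation}
\bar d_{i,j}=\tfrac12(u_i-u_j)^T\Sigma(u_i-u_j),\qquad u_i^T\Sigma u_j=\bar d_{1,i}+\bar d_{1,j}-\bar d_{i,j}.
\end{equation}
The second identity is the usual polarization of distance geometry \citep{schoenberg1935}. It shows that the divergences determine $\Sigma$, a point left open in a footnote of \citet{noe2025} for the normal case.

\subsection{The symmetries that force normality}

A \emph{lattice} is the set of integer combinations of a basis of $\R^n$. A group $G\subset O(n)$ is \emph{irreducible} if its only invariant subspaces are $\{0\}$ and $\R^n$.

\begin{theorem}
\label{th:rigid}
Let $G$ be an irreducible subgroup of $O(n)$ containing $-I$. The following are equivalent:
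\begin{enumerate}
\item[(a)] $G$ leaves no lattice invariant;
\item[(b)] whenever $l$ is calibrated, $P_1$ is $G$-symmetric and $P_2$ is symmetric, we have $P_i=\N(\mu_i,\Sigma)$ for all $i$, with Equations~\ref{eq:shift} and~\ref{eq:mean}.
\end{enumerate}
In particular, for $D\geq3$, the conclusion of Theorem~\ref{th:noe} holds for every calibrated ILRL that is elliptical under $H_1$ and symmetric under $H_2$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. A normal law is elliptical and its tilts are symmetric, so the setting of Theorem~\ref{th:noe} is included, and normality is now part of the conclusion. No shape is assumed under $H_3,\dots,H_D$. Even a finite group can be enough. For $D=3$, the rotations by multiples of $45^\circ$ satisfy (a), because a map that preserves a lattice has an integer trace.

Each assumption in the last sentence of the theorem is needed. For $D=2$, the example above is a counterexample. Ellipticity cannot be reduced to central symmetry, because the signed permutations preserve $\mathbb Z^n$. Finally, the uniform law on a suitably centered ball is the law $P_1$ of a calibrated ILRL, so the assumption under $H_2$ cannot be dropped.

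\section{Approximately calibrated likelihood functions}
\label{sec:stable}

From now on, $P_1,\dots,P_D$ are arbitrary laws on $\R^n$. We write $\Vert\xi\Vert=|\xi|(\R^n)$ for the total variation norm of a signed measure, so that two laws are at distance at most $2$.

\subsection{The calibration error}

Let $s(t)=1/(1+e^{-t})$ be the sigmoid function.

\begin{definition}
Let $P$ and $Q$ be laws, and let $L$ be a function reported as the LLR of $Q$ against $P$. Its calibration error is
\begin{equation}
\label{eq:ce}
\CE(P,Q;L)=\Vert s(L)P-s(-L)Q\Vert=\int\left|s(L)-\frac{dQ}{d(P+Q)}\right|d(P+Q).
\end{equation}
\end{definition}

Under equal priors, this is twice the mean absolute difference between the reported posterior probability and the actual one. The ILRL is calibrated exactly when $\CE(P_1,P_i;u_i^Tl)=0$ for all $i$.

Given centers $m_1,\dots,m_D\in\R^n$, we express that $P_i$ is nearly calibrated against $P_1$ and nearly symmetric by
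\begin{equation}
\label{eq:hyp}
\CE(P_1,P_i;u_i^Tl)\leq\varepsilon\qquad\text{and}\qquad\Vert P_i-R_{m_i}P_i\Vert\leq\varepsilon.
\end{equation}
The \emph{separability} of $H_1$ and $H_i$ is the gap between the two centers of their LLR:
\begin{equation}
J_i=u_i^T(m_i-m_1).
\end{equation}
For calibrated symmetric laws, $J_i=d_{1,i}+d_{i,1}$.

\subsection{The distribution of approximately calibrated ILRLs}

The following is our main result.

\begin{theorem}
\label{th:main}
Let $D\geq3$ and $\varepsilon\geq0$. Suppose that $\Vert P_1-E\Vert\leq\varepsilon$ for some elliptical law $E$ with center $m_1$.
\begin{enumerate}
\item[(a)] If Equation~\ref{eq:hyp} holds for $i=2$ and $J_2>0$, then there is a positive definite $\Sigma$ such that
\begin{equation}
\label{eq:main}
\Vert P_1-\N(m_1,\Sigma)\Vert\leq C\sqrt D\,\big(1+J_2^{-1/2}\big)\,e^{2J_2}\,\varepsilon,
\end{equation}
where $C$ is a universal constant. One can take $C=120000$.
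\item[(b)] Let $K\geq1$. If Equation~\ref{eq:hyp} holds with $J_i\leq K$ for all $i\geq2$, and $J_2\geq1/K$, then there are $\mu_1$ and a positive definite $\Sigma$ such that, for all $i$,
\begin{align}
\Vert P_i-\N(\mu_1+\Sigma u_i,\Sigma)\Vert&\leq C_K\sqrt D\,\varepsilon,\\
\left|u_i^T\mu_1+\tfrac12u_i^T\Sigma u_i\right|&\leq C_K\sqrt D\,\varepsilon,
\end{align}
where $C_K$ depends on $K$ only.
\end{enumerate}
\end{theorem}

The three conclusions of Theorem~\ref{th:noe}, namely the normality, the shared covariance and the constraints on the means, thus survive with an error linear in $\varepsilon$. The constants do not depend on the radial profile of $E$ or on the conditioning of $\Sigma$. Since the distance is the total variation, the bound applies to the error rates of all decision rules at once.

The proof is in Appendix~\ref{app:stable}. Composing the two reflections shows that, along one vector, $E$ responds to a translation almost as a normal law does. Ellipticity extends this to a sphere of vectors. In dimension at least two, every short vector is a sum of two vectors of that sphere, so the property extends to all translations. It then says that $E$ is almost reversible for a Metropolis chain with a normal target, and the Gaussian isoperimetric inequality concludes.

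The next theorem, proved in Appendix~\ref{app:sharp}, gives the lower bounds.

\begin{theorem}
\label{th:sharp}
For all $D\geq3$, $J>0$ and $\varepsilon>0$, there are laws $P_1,\dots,P_D$ such that $P_1$ is elliptical with center $m_1$, Equation~\ref{eq:hyp} holds with $J_i=J$ for all $i\geq2$, and
\begin{equation}
\inf_{\mu,\Sigma}\Vert P_1-\N(\mu,\Sigma)\Vert\geq10^{-3}\min\left\{1,\ \varepsilon\max\left(\sqrt{\frac{D-1}{J}},\,e^{2J}\right)\right\}.
\end{equation}
\end{theorem}

Hence the rate $\sqrt D\,\varepsilon$ is optimal in both parts of Theorem~\ref{th:main}. Whenever it is not trivial, Equation~\ref{eq:main} is sharp up to a universal factor for $J_2\leq1$. For a fixed $D$, it is sharp up to a constant factor over the whole range of $J_2$.

\paragraph{Subsets of the hypotheses.}
Keep only $k\geq3$ hypotheses, among them $H_1$ and $H_2$. Their ILRL is the image of $l$ by a surjective linear map. Such a map preserves ellipticity and the retained $J_i$, and it increases none of the errors. Theorem~\ref{th:main} therefore holds for this smaller ILRL with $\sqrt k$ in place of $\sqrt D$. In particular, under the assumptions of (b), each single LLR $u_i^Tl$ is within $C_K\sqrt3\,\varepsilon$ of a normal law under $H_1$ and under $H_i$, however large $D$ is.

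\section{Application: discriminant analysis with elliptical classes}
\label{sec:app}

Linear discriminant analysis and multinomial logistic regression both produce an ILRL that is an affine function of the features. The former, with its true parameters, is calibrated when the classes are normal with a shared covariance. Theorem~\ref{th:rigid} shows that other elliptical shapes are excluded, whatever parameters are used.

\begin{corollary}
Let $D\geq3$ and let the features $x\in\R^p$ be elliptical in each class, each with its own center, matrix and radial profile. If some affine map from $\R^p$ onto $\R^{D-1}$ gives a calibrated ILRL, then the features are normal in every class.
\end{corollary}

\begin{proof}
The ILRL is elliptical in each class, so it is normal in each class by Theorem~\ref{th:rigid}. The characteristic function of an $O(p)$-invariant law is radial. Such a law is therefore normal as soon as one of its nonzero linear forms is.
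\end{proof}

The compositional discriminant analysis of \citet{noe2025} learns a normalizing flow whose discriminant components follow the laws of Theorem~\ref{th:noe}. One might wish to use Student or other elliptical base laws instead, to accommodate outliers. For $D\geq3$, Theorem~\ref{th:rigid} shows that the components would then not be calibrated, and Theorem~\ref{th:main} quantifies the loss. If the base laws are elliptical, $1/K\leq J_2\leq K$, and the first one is at distance $\delta$ from the normal laws, then the calibration error between the first two classes is at least $c_K\delta/\sqrt D$, where $c_K>0$ depends on $K$ only.

\section{Conclusion and perspectives}

With three hypotheses or more, the normal reference distribution of calibrated likelihood functions follows from symmetry, and it is stable at the optimal rate $\sqrt D\,\varepsilon$. The binary case behaves differently, since the symmetry group of the line preserves a lattice. A nondegenerate calibrated model that is not normal must be either asymmetric under some hypothesis or periodically modulated as in Theorem~\ref{th:sym}.

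We have not optimized the numerical constants. We have also not determined the exact order of the bound when $D$ and $J_2$ are both large: Theorem~\ref{th:main} has the product of $\sqrt D$ and $e^{2J_2}$, where Theorem~\ref{th:sharp} has a maximum. Finally, our statements concern distributions, and turning them into tests on finite samples would call for a weaker distance than the total variation.

\appendix

\section{The distribution of symmetric calibrated ILRLs}
\label{app:exact}

This appendix proves Theorems~\ref{th:sym} and~\ref{th:rigid}. Let $P$ be a law on $\R^n$, symmetric about $0$ and not carried by a hyperplane. The function $\psi(t)=\log\int e^{t^Tx}P(dx)\in[0,\infty]$ is convex and even. Define
\[
\Gamma=\{t\in\R^n:\ T_bP\propto e^{t^Tx}P\text{ for some }b\in\R^n\}.
\]
The function $\psi$ is finite on $\Gamma$. The vector $b=b(t)$ is unique, because no law is invariant under a nonzero translation.

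\begin{lemma}
\label{lem:period}
The set $\Gamma$ is an additive group, and:
\begin{enumerate}
\item[(i)] if $e^{u^Tx}P$ is invariant under $R_m$, then $2u\in\Gamma$ and $b(2u)=2m$;
\item[(ii)] if $\Gamma$ spans $\R^n$, then $\psi$ is finite and continuous, and there is a symmetric positive definite $\Sigma$ such that $b(t)=\Sigma t$ and $\psi(t)=\frac12t^T\Sigma t$ on $\Gamma$. Moreover, $\omega_0=e^{x^T\Sigma^{-1}x/2}P$ is invariant under $T_{\Sigma t}$ for all $t\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translations and tilts commute up to a constant factor: $T_b(e^{t^Tx}P)\propto e^{t^Tx}T_bP$. Hence $\Gamma$ is closed under sums and opposites.

For (i), the symmetry of $P$ gives $R_mP=T_{2m}P$. So $e^{u^Tx}P=R_m(e^{u^Tx}P)=e^{u^T(2m-x)}T_{2m}P$, that is, $T_{2m}P\propto e^{2u^Tx}P$.

For (ii), the convex hull of $\Gamma$ is $\R^n$, so the convex function $\psi$ is finite, and hence continuous. For $t\in\Gamma$ we have $T_{b(t)}P=e^{t^Tx-\psi(t)}P$. Taking Laplace transforms gives
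\begin{equation}
\label{eq:cocycle}
\psi(t+y)=\psi(t)+\psi(y)+b(t)^Ty\qquad(t\in\Gamma,\ y\in\R^n).
\end{equation}
Thus $b(t)^Ty=b(y)^Tt$ for $t,y\in\Gamma$. Choose a basis $t_1,\dots,t_n$ of $\R^n$ in $\Gamma$ and define $\Sigma$ by $\Sigma t_k=b(t_k)$. This matrix is symmetric. For $t\in\Gamma$, we have $b(t)^Tt_k=t^T\Sigma t_k$ for all $k$, so $b(t)=\Sigma t$. Taking $y=-t$ in Equation~\ref{eq:cocycle} gives $\psi(t)=\frac12t^T\Sigma t$.

Equation~\ref{eq:cocycle} now says that $\psi(y)-\frac12y^T\Sigma y$ has the periods $t_1,\dots,t_n$, so this function is bounded. For $y\neq0$ we have $P(y^Tx>0)>0$, so $\psi(\lambda y)\to\infty$ as $\lambda\to\infty$. This forces $y^T\Sigma y>0$. Finally, for $t\in\Gamma$,
\[
T_{\Sigma t}\,\omega_0=e^{(x-\Sigma t)^T\Sigma^{-1}(x-\Sigma t)/2}\,e^{t^Tx-t^T\Sigma t/2}\,P=\omega_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
Suppose that each $P_i$ is symmetric about $\mu_i$, and let $P$ be the law of $x=l-\mu_1$ under $H_1$. By Lemma~\ref{lem:period}(i), $2u_i\in\Gamma$ and $b(2u_i)=2(\mu_i-\mu_1)$. The $u_i$ span $\R^n$, so part (ii) applies and gives Equation~\ref{eq:shift}. The measure $\omega_0$ is even and has the periods $2\Sigma u_i$. It is therefore invariant under $R_{\Sigma u_i}=T_{2\Sigma u_i}R_0$. Put $\omega=T_{\mu_1}\omega_0$. Completing the square in $e^{u_i^Tx}P=e^{u_i^Tx-x^T\Sigma^{-1}x/2}\omega_0$ gives Equation~\ref{eq:theta}. In the other direction, both factors in Equation~\ref{eq:theta} are invariant under $R_{\mu_i}$.

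The measure $e^{u_i^Tl}P_1$ has mass one if and only if
\begin{equation}
\label{eq:mass}
u_i^T\mu_1+\psi(u_i)=0.
\end{equation}
If $P_i$ is a translate of $P_1$, then $u_i\in\Gamma$ and this is Equation~\ref{eq:mean}.

For the last statement, the mass that a periodic Radon measure gives to a ball grows polynomially with the radius. So $P\propto e^{-x^T\Sigma^{-1}x/2}\omega_0$ defines a law with a finite $\psi$. Calibration is equivalent to Equation~\ref{eq:mass} for $i=2,\dots,D$, and this system has exactly one solution $\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
Assume (a) and the hypotheses of (b). Write $l=\mu_1+Ax$, where the law $P$ of $x$ under $H_1$ is $G$-invariant. The support of $P$ is symmetric and spans a nonzero invariant subspace, so it lies in no hyperplane. Under $H_2$, the law of $x$ is proportional to $e^{a^Tx}P$ with $a=A^Tu_2\neq0$. By Lemma~\ref{lem:period}(i), $2a\in\Gamma$.

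Applying $g\in G$ to $T_bP\propto e^{t^Tx}P$ gives $T_{gb}P\propto e^{(gt)^Tx}P$. So $\Gamma$ is $G$-invariant, and it spans $\R^n$ by irreducibility. The largest subspace contained in its closure $\overline\Gamma$ is also invariant, so it is $\{0\}$ or $\R^n$. A closed subgroup of $\R^n$ that contains no line is discrete. In the first case, $\overline\Gamma$ would thus be an invariant lattice, contrary to (a). Hence $\Gamma$ is dense, and Lemma~\ref{lem:period}(ii) shows that $\psi$ is a positive definite quadratic form on all of $\R^n$. So $P_1$ is normal, and Theorem~\ref{th:noe} gives (b).

Assume now that $G$ preserves a lattice with basis $z_2,\dots,z_D$, and put $z_1=0$. Let $P$ give each lattice point $x$ a mass proportional to $e^{-|x|^2/2}$. This law is $G$-invariant, and $T_{z_i}P=e^{z_i^Tx-|z_i|^2/2}P$. Let $x$ have law $T_{z_i}P$ under $H_i$, and define $l$ by $u_i^Tl=z_i^Tx-|z_i|^2/2$. Then $l$ is an invertible affine function of $x$. It satisfies the hypotheses of (b) and is discrete, so (b) fails.

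Finally, for $n\geq2$, the group $O(n)$ is irreducible and its nonzero orbits are uncountable, so it satisfies (a).
\end{proof}

\section{The distribution of approximately calibrated ILRLs}
\label{app:stable}

This appendix proves Theorem~\ref{th:main}. Let $\gamma=\N(0,I)$ on $\R^n$, let $\varphi$ be its density, and let $\Phi$ be the distribution function of $\N(0,1)$. We use one external result, the Gaussian isoperimetric inequality \citep{borell1975,sudakov1978}: if a Borel set has $\gamma$-measure $\Phi(t)$, then its open $r$-neighborhood has $\gamma$-measure at least $\Phi(t+r)$.

The following facts are immediate from Equation~\ref{eq:ce}. We have $\CE(P,Q;L)=\CE(Q,P;-L)$. Replacing one of the two laws by a law at distance $\delta$ changes $\CE$ by at most $\delta$. An invertible affine change of variable leaves $\CE$ unchanged. Moreover,
\begin{equation}
\label{eq:alpha}
e^LP-Q=(1+e^L)\big(s(L)P-s(-L)Q\big),
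\end{equation}
so that, for every real $t$,
\begin{equation}
\label{eq:local}
|e^LP-Q|(\{L\leq t\})\leq(1+e^t)\CE(P,Q;L).
\end{equation}

\subsection*{From two reflections to one translation:}

\begin{lemma}
\label{lem:reflect}
Let $0\leq\eta\leq1/100$ and $L(x)=a^Tx+c$. Let $E$ and $Q$ be laws such that $R_0E=E$, $\CE(E,Q;L)\leq2\eta$ and $\Vert Q-R_mQ\Vert\leq\eta$. Then $c\leq1$, $L(m)\geq-1$, and
\[
\CE\big(E,T_{2m}E;\,2a^T(x-m)\big)\leq12\eta.
\]
\end{lemma}

\begin{proof}
Put $\kappa=L(m)$ and $W=\{L\leq\kappa\}$. Since $W\cup R_mW=\R^n$, we have $Q(W)\geq(1-\eta)/2>0.49$. Equation~\ref{eq:local} gives $Q(W)\leq e^\kappa+2\eta(1+e^\kappa)$, which is below $0.4$ if $\kappa<-1$. So $\kappa\geq-1$. The same argument, with the two laws exchanged, $-L$ in place of $L$ and $0$ in place of $m$, gives $-c\geq-1$.

Put $L'=L\circ R_m=2\kappa-L$ and $E'=R_mE=T_{2m}E$. Changing variable by $R_m$ gives $\CE(E',R_mQ;L')\leq2\eta$, and hence $\CE(E',Q;L')\leq3\eta$. So the measures $\alpha=s(L)E-s(-L)Q$ and $\alpha'=s(L')E'-s(-L')Q$ have norms at most $2\eta$ and $3\eta$. Using Equation~\ref{eq:alpha} twice to eliminate $Q$, we get
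\[
s(L-L')E-s(L'-L)E'=\frac{e^LE-e^{L'}E'}{e^L+e^{L'}}=\frac{1+e^L}{e^L+e^{L'}}\,\alpha-\frac{1+e^{L'}}{e^L+e^{L'}}\,\alpha'.
\]
Since $e^L+e^{L'}\geq2e^\kappa\geq2/e$, both coefficients are at most $1+e/2<2.4$. The norm is therefore at most $12\eta$. It remains to note that $L-L'=2a^T(x-m)$.
\end{proof}

\subsection*{From one translation to all of them:}

Given a law $E$, let $\nu=\varphi^{-1}E$. This is a Radon measure, and it is the Lebesgue measure when $E=\gamma$. Write $\nu_p=T_p\nu$ and $\varphi_p(x)=\varphi(x-p)$. We measure the lack of translation invariance of $\nu$ by
\[
\Delta(z)=\int\min(\varphi_0,\varphi_z)\,d|\nu_0-\nu_z|.
\]
This function is lower semicontinuous, and hence measurable. By translation,
\begin{equation}
\label{eq:pq}
\Delta(q-p)=\int\min(\varphi_p,\varphi_q)\,d|\nu_p-\nu_q|.
\end{equation}
Let $M_z=\log(\varphi_z/\varphi_0)=z^Tx-|z|^2/2$. We have
\[
s(M_z)E-s(-M_z)T_zE=\frac{\varphi_0\varphi_z}{\varphi_0+\varphi_z}\,(\nu_0-\nu_z),
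\]
and the fraction is at least $\frac12\min(\varphi_0,\varphi_z)$. Therefore
\begin{equation}
\label{eq:deltace}
\Delta(z)\leq2\CE(E,T_zE;M_z).
\end{equation}

\begin{lemma}
\label{lem:chain}
Let $n\geq2$, let $E$ be $O(n)$-invariant, and let $b\neq0$. For all $z\in\R^n$,
\[
\Delta(z)\leq4e^{|b|^2/2}\left(1+\frac{|z|}{2|b|}\right)\Delta(b).
\]
\end{lemma}

\begin{proof}
By invariance, $\Delta(z)$ depends only on $|z|$. By log-concavity, $\varphi_{tz}\geq\min(\varphi_0,\varphi_z)$ for $0\leq t\leq1$.

Suppose first that $|z|\leq2|b|$. Since $n\geq2$, there is a vector $y$ orthogonal to $z$ with $|y|^2=|b|^2-|z|^2/4$. The points $p_\pm=z/2\pm y$ are at distance $|b|$ from both $0$ and $z$, and $\varphi_{p_+}\varphi_{p_-}=e^{-|y|^2}\varphi_{z/2}^2$. At each point, one of the two functions $\varphi_{p_\pm}$ is thus at least $e^{-|b|^2/2}\min(\varphi_0,\varphi_z)$. It follows that
\[
\min(\varphi_0,\varphi_z)\leq e^{|b|^2/2}\sum_{\pm}\min(\varphi_0,\varphi_{p_\pm},\varphi_z).
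\]
Integrate against $|\nu_0-\nu_z|$, and use $|\nu_0-\nu_z|\leq|\nu_0-\nu_{p_\pm}|+|\nu_{p_\pm}-\nu_z|$ in the corresponding term. Equation~\ref{eq:pq} gives $\Delta(z)\leq4e^{|b|^2/2}\Delta(b)$.

For a longer $z$, let $k=\lceil|z|/(2|b|)\rceil$. The triangle inequality along the points $jz/k$, $0\leq j\leq k$, together with $\varphi_{jz/k}\geq\min(\varphi_0,\varphi_z)$, gives $\Delta(z)\leq k\Delta(z/k)$. The first case applies to $z/k$.
\end{proof}

\subsection*{From translations to the normal law:}

The first half of the next proof is the coupling and isoperimetry argument of \citet{lovasz1993}, in the form used for the random walk Metropolis chain by \citet{andrieu2024}. We give it in full.

\begin{lemma}
\label{lem:conduct}
Let $Z\sim\N(0,I/n)$. Every law $E$ on $\R^n$ satisfies $\Vert E-\gamma\Vert\leq600\sqrt n\;\Ex\Delta(Z)$.
\end{lemma}

\begin{proof}
Let $B_x=\{y:|y|^2\leq|x|^2+4\}$. For $y\in B_x$, we have $\min(\varphi(x),\varphi(y))\geq e^{-2}\varphi(x)$. By the symmetry of $Z$ and Markov's inequality,
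\begin{equation}
\label{eq:accept}
\Prob(x-Z\in B_x)\geq\Prob(x^TZ\geq0,\ |Z|^2\leq4)\geq3/8.
\end{equation}
For a Borel set $S$, define $k_S(x)=\Prob\big(x-Z\in B_x,\ 1_S(x-Z)\neq1_S(x)\big)$. We first show that
\begin{equation}
\label{eq:cheeger}
\min(\gamma(S),\gamma(S^c))\leq40\sqrt n\int k_S\,d\gamma.
\end{equation}

Let $x\in S$ and $y\notin S$. Suppose that $|x|\leq|y|$, so that $B_x\subset B_y$. The laws of $x-Z$ and $y-Z$ differ by at most $|x-y|\sqrt{n/(2\pi)}$ on any set. Hence
\[
k_S(x)+k_S(y)\geq\Prob(x-Z\in B_x\setminus S)+\Prob(y-Z\in B_x\cap S)\geq\frac38-|x-y|\sqrt{\frac n{2\pi}}.
\]
The same lower bound holds if $|y|\leq|x|$, because $k_S=k_{S^c}$. Put $S_0=\{k_S\geq1/8\}$, $S_1=S\setminus S_0$ and $S_2=S^c\setminus S_0$. The sets $S_1$ and $S_2$ are then at distance at least $r=\frac18\sqrt{2\pi/n}$.

Let $q=\min(\gamma(S_1),\gamma(S_2))$. If $q>0$, write $\gamma(S_1)=\Phi(t_1)$ and $\gamma(S_2)=1-\Phi(t_2)$. The isoperimetric inequality gives $t_2\geq t_1+r$. On $[t_1,t_2]$, we have $\Phi'\geq\sqrt{2/\pi}\min(\Phi,1-\Phi)\geq\sqrt{2/\pi}\,q$. So
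\[
\gamma(S_0)=\Phi(t_2)-\Phi(t_1)\geq r\sqrt{2/\pi}\,q=\frac q{4\sqrt n}.
\]
The bound $q\leq4\sqrt n\,\gamma(S_0)$ also holds if $q=0$. Thus $\min(\gamma(S),\gamma(S^c))\leq q+\gamma(S_0)\leq5\sqrt n\,\gamma(S_0)$. Since $\gamma(S_0)\leq8\int k_S\,d\gamma$, Equation~\ref{eq:cheeger} follows.

Now write $E=h\gamma+E_s$, where $E_s$ has mass $\tau$ and is carried by a Lebesgue-null Borel set $N$. By Fubini's theorem, $\nu_z(N)=0$ for almost every $z$. For such a $z$, considering separately the absolutely continuous part and the restriction to $N$,
\[
|\nu_0-\nu_z|\geq|h(x)-h(x-z)|\,dx+\varphi^{-1}E_s.
\]
We insert this in the definition of $\Delta(Z)$, keep only the event $x-Z\in B_x$, and take expectations. With Equation~\ref{eq:accept} and the identity $|h(x)-h(y)|=\int_0^\infty|1_{\{h>t\}}(x)-1_{\{h>t\}}(y)|\,dt$, we obtain
\[
e^2\,\Ex\Delta(Z)\geq\int_0^\infty\!\!\int k_{\{h>t\}}\,d\gamma\,dt+\frac38\tau.
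\]
If $h_0$ is a median of $h$ under $\gamma$, then $\int_0^\infty\min(\gamma(h>t),\gamma(h\leq t))\,dt=\int|h-h_0|\,d\gamma$. Equation~\ref{eq:cheeger} therefore gives
\[
\Vert E-h_0\gamma\Vert=\int|h-h_0|\,d\gamma+\tau\leq40e^2\sqrt n\;\Ex\Delta(Z).
\]
Comparing total masses gives $|1-h_0|\leq\Vert E-h_0\gamma\Vert$. So $\Vert E-\gamma\Vert\leq2\Vert E-h_0\gamma\Vert$, and $80e^2<600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We may assume $\varepsilon\leq1/100$, since otherwise the bound exceeds $2$. Change variable by $l=m_1+Ax$ so that $E$ becomes $O(n)$-invariant, and keep the same names for the laws. Then $u_2^Tl=a^Tx+c$ with $a=A^Tu_2$, and the center $m_2$ becomes $m=A^{-1}(m_2-m_1)$. We have $a^Tm=J_2>0$, so $m\neq0$. After multiplying $A$ by a positive scalar, we may assume that $|m|^2=J_2$. Then $a-m$ is orthogonal to $m$.

Since $\CE(E,P_2;a^Tx+c)\leq2\varepsilon$, Lemma~\ref{lem:reflect} gives
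\[
\CE\big(E,T_{2m}E;\,2a^T(x-m)\big)\leq12\varepsilon.
\]
The orthogonal map that fixes $m$ and equals $-I$ on $m^\perp$ preserves both $E$ and $T_{2m}E$. It sends $a$ to $a'=2m-a$, so the same bound holds with $a'$ in place of $a$. The function $M_{2m}=2m^T(x-m)$ is the average of $2a^T(x-m)$ and $2a'^T(x-m)$. At each point, its sigmoid thus lies between their sigmoids. The integral form of Equation~\ref{eq:ce} gives $\CE(E,T_{2m}E;M_{2m})\leq24\varepsilon$, and Equation~\ref{eq:deltace} gives $\Delta(2m)\leq48\varepsilon$.

We apply Lemma~\ref{lem:chain} with $b=2m$, so that $|b|=2\sqrt{J_2}$, and then Lemma~\ref{lem:conduct}. Since $\Ex|Z|\leq1$,
\[
\Vert P_1-\gamma\Vert\leq\varepsilon+600\sqrt n\cdot4e^{2J_2}\left(1+\frac1{4\sqrt{J_2}}\right)\cdot48\varepsilon.
\]
As $600\cdot4\cdot48=115200$, this proves Equation~\ref{eq:main} with $\Sigma=AA^T$.
\end{proof}

\subsection*{From the first hypothesis to the others:}

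Likelihood ratios are unbounded, so closeness under $H_1$ does not pass directly to $H_i$. We transfer it on a half-space where the ratio is bounded, and recover the other half-space by symmetry.

\begin{lemma}
\label{lem:transfer}
For each $K\geq1$ there are $\eta_K>0$ and $C_K$, independent of $n$, with the following property. Suppose that $0\leq\eta\leq\eta_K$, $\CE(\gamma,Q;a^Tx+c)\leq2\eta$, $\Vert Q-R_mQ\Vert\leq\eta$ and $a^Tm\leq K$. Then
\[
\Vert Q-T_a\gamma\Vert\leq C_K\eta\qquad\text{and}\qquad\left|c+\tfrac12|a|^2\right|\leq C_K\eta.
\]
\end{lemma}

\begin{proof}
We take $\eta_K\leq1/100$ and decrease it finitely many times. The constant $C_K$ may change from line to line. Put $L=a^Tx+c$, $U=2a^T(x-m)$ and $V=2m^T(x-m)$. For $x\sim\gamma$, the variables $U$ and $V$ are Gaussian, possibly constant. Their means are $-2a^Tm$ and $-2|m|^2$, and their standard deviations are $2|a|$ and $2|m|$.

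Lemma~\ref{lem:reflect} gives $c\leq1$ and $L(m)\geq-1$. Hence $-2\leq a^Tm\leq K$ and $L(m)\leq K+1$. Since $s(V)$ is the density of $T_{2m}\gamma$ with respect to $\gamma+T_{2m}\gamma$, that lemma also gives
\begin{equation}
\label{eq:UV}
\Ex|s(U)-s(V)|\leq12\eta.
\end{equation}

We first bound $m$ and $a$. We have $\Ex s(U)\geq\frac12s(-2K)$ and $\Ex s(V)\leq\Ex e^{V/2}=e^{-|m|^2/2}$. For $\eta_K$ small, Equation~\ref{eq:UV} thus gives $|m|\leq C_K$. The mean and variance of $V$ are then bounded, so $\Ex s'(V)\geq c_K$ for some $c_K>0$. Since $s'=s(1-s)$, we have $|s'(U)-s'(V)|\leq|s(U)-s(V)|$, and so $\Ex s'(U)\geq c_K/2$ for $\eta_K$ small. If $a\neq0$, then $\int s'=1$ gives $\Ex s'(U)\leq1/(2|a|\sqrt{2\pi})$. Hence $|a|\leq C_K$.

We next compare $a$ and $m$. Choose $t_K$, depending on $K$ only, such that $\max(|U|,|V|)\leq t_K$ with probability at least $0.9$. The variable $U-V$ is Gaussian with standard deviation $2|a-m|$, so $|U-V|<|a-m|$ with probability at most $1/\sqrt{2\pi}<0.4$. With probability at least $1/2$, we therefore have $|s(U)-s(V)|\geq s'(t_K)|a-m|$. By Equation~\ref{eq:UV},
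\begin{equation}
\label{eq:am}
\Vert T_a\gamma-T_m\gamma\Vert\leq|a-m|\leq C_K\eta.
\end{equation}

Finally, $e^L\gamma=\lambda T_a\gamma$ with $\lambda=e^{c+|a|^2/2}\leq C_K$. Put $\xi=Q-\lambda T_m\gamma$ and $W=\{L\leq L(m)\}$. Equations~\ref{eq:local} and~\ref{eq:am} give $|\xi|(W)\leq C_K\eta$. Since $\xi-R_m\xi=Q-R_mQ$, we also have $|\xi|(R_mW)\leq|\xi|(W)+\eta$. The two sets cover $\R^n$, so $\Vert\xi\Vert\leq C_K\eta$. In particular, $|1-\lambda|=|\xi(\R^n)|\leq C_K\eta$. Together with Equation~\ref{eq:am}, these bounds give $\Vert Q-T_a\gamma\Vert\leq C_K\eta$. For $\eta_K$ small, they also give $|\log\lambda|\leq C_K\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $\eta$ be the right-hand side of Equation~\ref{eq:main}. Then
\[
\varepsilon\leq\eta\leq C(1+\sqrt K)e^{2K}\sqrt D\,\varepsilon.
\]
If $\eta>\eta_K$, then $\sqrt D\,\varepsilon$ is bounded below in terms of $K$. In that case, any pair $(\mu_1,\Sigma)$ satisfying Equation~\ref{eq:mean} works when $C_K$ is large enough.

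Otherwise, use the coordinates $l=m_1+Ax$ of part (a), in which $\Vert P_1-\gamma\Vert\leq\eta$. For $i\geq2$, apply Lemma~\ref{lem:transfer} with $Q=P_i$, $a=A^Tu_i$, $c=u_i^Tm_1$ and $m=A^{-1}(m_i-m_1)$. Its assumptions hold because $a^Tm=J_i\leq K$ and $\CE(\gamma,P_i;a^Tx+c)\leq\varepsilon+\eta\leq2\eta$. Put $\mu_1=m_1$ and $\Sigma=AA^T$. In the original coordinates, $T_a\gamma$ is $\N(\mu_1+\Sigma u_i,\Sigma)$, and $c+\frac12|a|^2=u_i^T\mu_1+\frac12u_i^T\Sigma u_i$. This gives both bounds for $i\geq2$. The case $i=1$ is part (a).
\end{proof}

\section{Proof that the rate is optimal}
\label{app:sharp}

We prove Theorem~\ref{th:sharp} with one construction for each term of the maximum. In both, we define laws for a variable $x\in\R^n$, with centers $m_1=0$ and $m_i=\sqrt J\,e_{i-1}$ for $i\geq2$. The ILRL is defined by
\[
u_i^Tl=L_i(x)=m_i^Tx+c,\qquad i=2,\dots,D,
\]
for a constant $c$ chosen below. The map from $x$ to $l$ is affine and invertible, so we may work with $x$. In both constructions, $J_i=L_i(m_i)-L_i(0)=J$.

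\subsection*{The term $\sqrt{n/J}$:}

Let $X\sim\gamma$ and let $F$ be the distribution function of $|X|$. Its density $F'(r)\propto r^{n-1}e^{-r^2/2}$ is largest at $r_0=\sqrt{n-1}$, and $(\log F')''\geq-2$ on $[r_0,\infty)$. Hence $1\geq F'(r_0)\int_0^\infty e^{-t^2}dt$, that is, $F'\leq2/\sqrt\pi$. Define
\[
\theta=\min\left\{\frac12,\ \frac\varepsilon{86}\sqrt{\frac nJ}\right\},\qquad h(x)=1+\theta\sin\big(6\pi F(|x|)\big),\qquad P_1=h\gamma.
\]
Since $F(|X|)$ is uniform on $[0,1]$, $P_1$ is a law, and it is elliptical. Let $\zeta=\Ex h(m_i+X)\geq1/2$, which is the same for all $i\geq2$. Put $c=-J/2-\log\zeta$ and $P_i=e^{L_i}P_1=\zeta^{-1}h\,T_{m_i}\gamma$. These laws are exactly calibrated.

For the symmetry, note that
\[
\big||m_i+X|-|m_i-X|\big|=\frac{4|m_i^TX|}{|m_i+X|+|m_i-X|}\leq\frac{2|m_i^TX|}{|X|},
\]
and that the last term has expectation at most $2\sqrt{J/n}$. As a function of $|x|$, $h$ is Lipschitz with constant $12\sqrt\pi\,\theta$. So
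\[
\Vert P_i-R_{m_i}P_i\Vert=\zeta^{-1}\,\Ex|h(m_i+X)-h(m_i-X)|\leq48\sqrt\pi\,\theta\sqrt{J/n}\leq\varepsilon.
\]

Now take any normal law. Along a ray from the origin, its density with respect to $\gamma$ is $e^{q(r)}$, where $q$ is a polynomial of degree at most two. Consider the three intervals $\{r:j/3<F(r)<(j+1)/3\}$, $j=0,1,2$. On at least one of them, $q$ does not change sign. Each interval carries a full period of the sine. There is thus a half-period on which $(h-1)(e^q-1)\leq0$, and hence $|h-e^q|\geq\theta|\sin(6\pi F)|$. It follows that
\[
\int_0^\infty|h-e^q|\,dF\geq\theta\int_0^{1/6}\sin(6\pi t)\,dt=\frac\theta{3\pi}.
\]
Averaging over the rays, $P_1$ is at distance at least $\theta/(3\pi)\geq10^{-3}\min\{1,\varepsilon\sqrt{n/J}\}$ from the normal law.

\subsection*{The term $e^{2J}$:}

Let $\theta=\min\{1/2,e^{2J}\varepsilon\}$, and let $P_1=(1-\theta)\gamma+\theta\delta_0$, which is elliptical. Define $c$ by $e^{-c}=(1-\theta)e^{J/2}+2\theta$, and put
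\[
P_i=e^{L_i}P_1+\theta e^c\delta_{2m_i}=e^c\left((1-\theta)e^{J/2}\,T_{m_i}\gamma+\theta\delta_0+\theta\delta_{2m_i}\right).
\]
This is a law, and it is symmetric about $m_i$. Only the added atom contributes to the calibration error:
\[
\CE(P_1,P_i;L_i)=s(-2J-c)\,\theta e^c\leq\theta e^{-2J}\leq\varepsilon.
\]
Because of its atom, $P_1$ is at distance at least $\theta$ from every normal law.

Choosing the construction that corresponds to the larger term proves Theorem~\ref{th:sharp}.\hfill$\Box$

\end{document}
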